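# Universal Portfolios and the Value of Offsetting Trades

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum and Kalai's universal algorithm for markets with commission holds an average of all constant rebalanced portfolios (CRPs), but pays commission only on their net trade. We ask what this saving is worth, and find that it can lift the average above the maximum. In a regular i.i.d. market with $m$ stocks, the algorithm's wealth after $n$ periods is almost surely $n^{-\rho+o(1)}$ times that of the best CRP in hindsight, and we give a formula for $\rho$. Without commission, $\rho$ is Cover's exponent $(m-1)/2$. With commission and $m\ge3$ it is strictly smaller, and even for independent lognormal stocks it can be arbitrarily negative. In arbitrary markets with bounded price moves the algorithm can win exponentially. The largest rate at commission $c$ is $\min(c,c^2\sqrt m)$, up to a factor $O(\sqrt{\log(2/c)})$. In the worst case, however, no prior improves on the order $n^{-(m-1)}$ of the original guarantee.

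**Keywords:** universal portfolios, transaction costs, netting, regret, expectiles

## 1. Introduction

An investor who follows a constant rebalanced portfolio (CRP) trades after every period to restore fixed proportions among $m$ stocks. Cover's universal algorithm (Cover, 1991) spreads its money over all such investors. Blum and Kalai (1999) carried the algorithm over to markets that charge a commission $c\le1$ on purchases, and proved that after $n$ periods

$$\frac{\text{wealth of UNIVERSAL}_c}{\text{wealth of best CRP}}\ge\frac1{((1+c)n+1)^{m-1}}.\tag{1}$$

Their proof charges each CRP separately. They remark that the algorithm may pay less, since one CRP may be buying what another is selling, and then they discard the difference. We ask how large it is. Without commission the algorithm earns the average of the CRPs' wealths, so the ratio in (1) never exceeds 1. With commission, can it?

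For example, let $c$ be 10%. One investor keeps equal amounts in stocks A and B, and ends a period with \$3,100 in A and \$1,000 in B. She sells \$1,100 of A, buys \$1,000 of B, and pays \$100. A second investor is in the same position with stocks B and C. Separately they pay \$200. Together they need not buy B at all, and they reach the same overall proportions for about \$102.

In Section 3 we add up such savings in an i.i.d. market. Without commission the ratio has order $n^{-(m-1)/2}$ (Cover, 1991). With commission we show, under regularity conditions, that almost surely

$$\frac{\text{wealth of UNIVERSAL}_c}{\text{wealth of best CRP}}=n^{-\rho+o(1)},\qquad \rho=\tfrac12\operatorname{tr}(JH^{-1}).$$

Here $-J$ is the expected Hessian of a CRP's log return, and $-H$ is the Hessian of its expected log return. The two differ because the return has a kink wherever a stock passes from being sold to being bought. As a result $\rho<(m-1)/2$ whenever $c>0$ and $m\ge3$. There is a market of three independent lognormal stocks in which the algorithm beats the best CRP by a factor of about $n^4$.

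In Section 4 we drop the statistical assumption and find how large the ratio can be. It can grow exponentially, and the algorithm can even beat every CRP that trades for free.

Section 5 treats the worst case. Without commission, the Dirichlet$(\frac12,\dots,\frac12)$ prior improves (1) to the optimal order $n^{-(m-1)/2}$ (Cover & Ordentlich, 1996; Ordentlich & Cover, 1998). Blum and Kalai left this prior aside. We show that for $m\ge3$ any positive commission destroys the improvement.

It is well known that rebalancing in every period is not optimal under commission (Davis & Norman, 1990). Our subject is what the unmodified universal algorithm earns. The inequality between netted and separate accounts reappears in Orton (2021) and in Xie, Lin and Ching (2026), who observe a gain experimentally for a wealth-weighted fund of other strategies. Netting has also been studied for factor portfolios (DeMiguel et al., 2020) and for firms with several managers (Devanathan et al., 2026). We know of no earlier estimate of its effect on (1). The closest analogue of our formula is in coding, where Grünwald and de Rooij (2005) showed that a plug-in code for a misspecified model has redundancy $\frac12\log n$ times a ratio of variances. That coefficient cannot be negative.

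## 2. Notation and definitions

A market is a sequence $x^1,\dots,x^n$ of nonnegative vectors, where the price relative $x^t_j$ is the factor by which stock $j$ changes in period $t$. Portfolios are points $b$ of the simplex $\beta$, whose vertices are $e_1,\dots,e_m$. We write $b\circ x$ for the coordinatewise product, $|v|$ for Euclidean length, and $u_+=\max(u,0)$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

### 2.1. Commission

We use Blum and Kalai's model of optimal rebalancing. Let $\psi(u)=\min(u,(1+c)u)$. An investor with dollar holdings $h$ who wants holdings proportional to $y$ can afford $\alpha y$, where $\alpha=\alpha(h,y)$ solves

$$\sum_j\psi(h_j-\alpha y_j)=0.\tag{2}$$

The left side is the minimum of $s\cdot(h-\alpha y)$ over $s\in\{1,1+c\}^m$. Hence

$$\alpha(h,y)=\min_s\frac{s\cdot h}{s\cdot y},\tag{3}$$

and the minimizer has $s_j=1$ for stocks sold and $s_j=1+c$ for stocks bought. This is the usual description of commission by shadow prices (Jouini & Kallal, 1995).

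In one period, the CRP with portfolio $b$ multiplies its wealth by

$$\phi(b,x)=\alpha(b\circ x,b)=\min_s\phi_s(b,x),\qquad \phi_s(b,x)=\frac{\sum_js_jb_jx_j}{s\cdot b}.$$

Equivalently, $\sum_jb_j\psi(x_j-\phi)=0$, so $\phi$ is an expectile of the price relatives (Newey & Powell, 1987). The CRP sells the stocks with $x_j>\phi$ and buys those with $x_j<\phi$. The number $\phi$ lies between $\min_jx_j$ and $\max_jx_j$, and also between $b\cdot x/(1+c)$ and $b\cdot x$. We put $\ell=\log\phi$.

Every strategy starts with one dollar already invested and rebalances after every period. Thus a CRP has wealth $S_t(b)=\prod_{i\le t}\phi(b,x^i)$, and the best CRP has wealth $S_t^*=\max_bS_t(b)$.

### 2.2. Offsetting trades

**Definition 1 (UNIVERSAL$_c$).** Given a prior $\mu$ on $\beta$, let $Z_t=\int S_t\,d\mu$ and $d\pi_t=S_t\,d\mu/Z_t$. In period $t+1$ the algorithm holds the mean of $\pi_t$. Its wealth after $t$ periods is $W_t$. (If $Z_t=0$, it is bankrupt.)

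Separate investors would have $Z_t$ in total. For uniform $\mu$, Blum and Kalai prove (1) by showing

$$Z_t\ge S_t^*/((1+c)t+1)^{m-1}.\tag{4}$$

To compare $W_t$ with $Z_t$, fix a period $t$ and write $\pi=\pi_{t-1}$ and $x=x^t$. The sales and purchases of stock $j$, and the volume that offsets, are

$$A_j=E_\pi[b_j(x_j-\phi)_+],\qquad B_j=E_\pi[b_j(\phi-x_j)_+],\qquad \Lambda_t=\frac{\sum_j\min(A_j,B_j)}{E_\pi\phi}.$$

**Lemma 1.** *We have $W_n=Z_n\prod_{t\le n}\gamma_t$, where*

$$\frac{c\Lambda_t}{1+c}\le\gamma_t-1\le c\Lambda_t\le c\,\frac{E_\pi|\phi-E_\pi\phi|}{E_\pi\phi}\le 2c.$$

*Proof:* Each dollar of the algorithm becomes $h=E_\pi[b\circ x]$ and is rebalanced in proportion to $y=E_\pi[\phi\, b]$. The coordinates of $y$ sum to $E_\pi\phi=Z_t/Z_{t-1}$, so the product formula holds with $\gamma_t=\alpha(h,y)$.

Now $h_j-y_j=A_j-B_j$, and

$$\psi(A_j-B_j)=A_j-(1+c)B_j+c\min(A_j,B_j).$$

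Every CRP balances its budget, so $\sum_jA_j=(1+c)\sum_jB_j$. The left side of (2) therefore equals $c\Lambda_tE_\pi\phi$ at $\alpha=1$. It decreases in $\alpha$ at a rate between $E_\pi\phi$ and $(1+c)E_\pi\phi$, which gives the first two inequalities.

Finally, $E_\pi[b_j|\phi-E_\pi\phi|]$ bounds $B_j$ if $x_j\ge E_\pi\phi$, and bounds $A_j$ otherwise. Summing over $j$ gives the third inequality. The fourth holds because $\phi\ge0$. □

If the price relatives take only two values, no CRP buys a winner or sells a loser, and $\gamma_t=1$. In particular, nothing is saved with two stocks.

## 3. Analysis in random markets

In this section the $x^t$ are independent copies of $x$. We assume that $r=(\log x_1,\dots,\log x_m)$ has a positive continuous density $w(r)\le C(1+|r|)^{-m-2}$. The growth rate of a CRP is $f(b)=E\,\ell(b,x)$. Derivatives are taken along the simplex. Matrices, with their inverses and traces, act on the vectors whose coordinates sum to zero.

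Fix an interior $b$. For almost every $x$, no $x_j$ equals $\phi$, so the minimizing $s$ is unique and constant near $b$. Put

$$z_j=\psi(x_j/\phi-1),\qquad g=\frac z{s\cdot b},\qquad q=\frac s{s\cdot b}.$$

Differentiating $\log\phi_s$ gives $\nabla\ell=g$ and $-\nabla^2\ell=(g+q)(g+q)^T-qq^T$. We define

$$J(b)=-E\,\nabla^2\ell=E[gg^T+gq^T+qg^T].$$

Both $q_j$ and $g_j+q_j$ lie in $[0,1/b_j]$, and the same is true for every $\phi_s$. So on compact subsets of the interior, the first two derivatives of each $\log\phi_s$ are bounded uniformly in $x$.

**Definition 2.** The market is *regular* if $f$ has a unique maximizer $b^*$, this point is interior, and $H=-\nabla^2f(b^*)$ is positive definite.

Lemma 2 will show that this Hessian exists.

**Theorem 1.** *In a regular market, for any prior with a positive continuous density near $b^*$, almost surely*

$$\frac{W_n}{S_n^*}=n^{-\rho+o(1)},\qquad\rho=\tfrac12\operatorname{tr}\big(J(b^*)H^{-1}\big).$$

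*If $c=0$ or $m=2$, then $\rho=(m-1)/2$. Otherwise $\rho<(m-1)/2$.*

The reason for a power of $n$ is as follows. After $t$ periods, the CRPs that hold the money are about $t^{-1/2}$ apart. They disagree about some stock with probability about $t^{-1/2}$, and the disputed trade has size about $t^{-1/2}$. The expected saving is thus of order $1/t$. To find its coefficient we need two lemmas.

Let $\tau_j(b,r_{-j})$ be the logarithm of the root $u$ of $\sum_{k\ne j}b_k\psi(x_k-u)=0$. Stock $j$ is bought exactly when $r_j<\tau_j$.

**Lemma 2.** *In the interior of $\beta$, $f$ is twice continuously differentiable and $-\nabla^2f=J+K$. Here $K=0$ for $m=2$, and otherwise*

$$K(b)=c\sum_jb_j\int\frac{zz^T\,w(r)}{D_j(D_j+b_j)(D_j+(1+c)b_j)}\bigg|_{r_j=\tau_j}dr_{-j},\qquad D_j=\sum_{k\ne j}s_kb_k.$$

*Moreover, locally uniformly in $b$, the probability that $s$ changes within distance $\delta$ of $b$ is $O(\delta)$.*

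*Proof:* The function $\tau_j$ is $\ell$ for the other $m-1$ stocks, so it is locally Lipschitz in $b$, uniformly in $r$. A change in $s$ therefore requires $|r_j-\tau_j|\le C\delta$ for some $j$. This proves the last claim, since $\sup_{r_j}w$ is integrable in $r_{-j}$.

When the $x_j$ are distinct, let $s^j$ equal $1+c$ on the stocks with $x_k<x_j$ and 1 elsewhere. Put $\Delta_j=\log\phi_{s^j+ce_j}-\log\phi_{s^j}$. The stocks bought are those with the lowest relatives, so by telescoping,

$$\ell=\log(b\cdot x)+\sum_j\mathbf 1\{r_j<\tau_j\}\Delta_j.$$

Dominated convergence gives

$$\nabla f=Eg=E\,\nabla\log(b\cdot x)+\sum_j\int\!\!\int_{-\infty}^{\tau_j}\nabla\Delta_j\;w\,dr_j\,dr_{-j}.$$

The inner integral is locally Lipschitz in $b$, with a constant integrable in $r_{-j}$. If $m=2$, its upper limit does not depend on $b$. If $m\ge3$, then for almost every $r_{-j}$ the limit $\tau_j$ differs from every other $r_k$, so Leibniz's rule applies near $b$. We may therefore differentiate again, and the result is continuous by dominated convergence.

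The integrands contribute $-J$. The upper limits contribute $\nabla\Delta_j\,\nabla\tau_j^T\,w$. At $r_j=\tau_j$ both ratios in $\Delta_j$ equal $x_j$, so

$$\nabla\Delta_j=\frac z{D_j+(1+c)b_j}-\frac z{D_j+b_j},\qquad\nabla\tau_j=\frac z{D_j}.$$

These terms add up to $-K$. □

It follows that, for $b$ and $b'$ in a small ball about $b^*$ and $v=b-b'$,

$$\ell(b,x)-\ell(b',x)-g(b',x)\cdot v=\begin{cases}O(|v|)&\text{always,}\\O(|v|^2)&\text{except with probability }O(|v|).\end{cases}\tag{5}$$

The next lemma is a Laplace approximation of a familiar kind (Cover, 1991; Kleijn & van der Vaart, 2012). We include a proof because we need it almost surely and in the presence of kinks.

**Lemma 3.** *In the setting of Theorem 1, let $\pi_t$ have mean $\bar b^t$ and covariance $\Sigma_t$. Almost surely,*

$$Z_t/S_t^*=\Theta(t^{-(m-1)/2}),\qquad\bar b^t\to b^*,\qquad t\Sigma_t\to H^{-1},\qquad E_{\pi_t}|b-\bar b^t|^3=O(t^{-3/2}).$$

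*Proof:* Take a ball about $b^*$ on which (5) holds, $f$ is strongly concave, and the prior has a positive continuous density. Let $R(b,x)$ be the left side of (5) with $b'=b^*$. Then $|R|\le C|v|$ and $ER^2\le C|v|^3$. Also $ER=f(b)-f(b^*)$, since $\nabla f(b^*)=0$.

Apply Bernstein's inequality on a $t^{-2}$-net of the ball, and recall that $R$ is Lipschitz. By Borel–Cantelli, almost surely, for all large $t$ and all $b$ in the ball,

$$\Big|\sum_{i\le t}(R(b,x^i)-ER)\Big|\le C\Big(\sqrt{t|v|^3\log t}+|v|\log t+\tfrac1t\Big)\le t^{-1/5}(1+t|v|^2).$$

Up to this error, $\log(S_t(b)/S_t(b^*))$ equals

$$t(f(b)-f(b^*))+v\cdot\sum_{i\le t}g(b^*,x^i).$$

The last sum is almost surely $O(\sqrt{t\log t})$ by Hoeffding's inequality. So this concave function peaks at a point $b^t$ within $O(\sqrt{\log t/t})$ of $b^*$.

Write $b=b^t+u/\sqrt t$. The error above is $O(t^{-1/5}(\log t+|u|^2))$. Hence $\log(S_t(b)/S_t(b^t))$ tends to $-\frac12u^THu$ for each $u$, and is eventually at most $1-\kappa|u|^2$ throughout the ball. Outside the ball it is eventually at most $-\kappa t$. This follows from the uniform law of large numbers, since $\ell$ is continuous in $b$ and bounded by the integrable variable $|r|$.

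Thus $S_t^*=\Theta(S_t(b^t))$. By dominated convergence, $t^{(m-1)/2}Z_t/S_t(b^t)$ has a positive limit, and all moments of $u$ under $\pi_t$ tend to those of $N(0,H^{-1})$. □

*Proof of Theorem 1:* We compute the expected log return of the separate investors, then that of the algorithm, and subtract. Fix a history satisfying Lemma 3, and let $E_x$ average over a fresh price vector. Write $\pi=\pi_t$, $\bar b=\bar b^t$ and $v=b-\bar b$, and put

$$d=\phi(b,x)/\phi(\bar b,x)-1.$$

The difference $d-g(\bar b,x)\cdot v$ obeys the bounds in (5). It does so for all $b\in\beta$, because $d$ is bounded.

*The separate investors.* Uniformly in $x$ we have $E_\pi d=O(t^{-1/2})$. Since $E_\pi v=0$,

$$E_x(E_\pi d)^2\le E_\pi E_x(d-g\cdot v)^2=O(t^{-3/2}).$$

Hence $E_x\log(1+E_\pi d)=E_\pi E_xd+O(t^{-3/2})$. Expanding $d=e^{\ell(b,x)-\ell(\bar b,x)}-1$ and using (5),

$$E_xd=f(b)-f(\bar b)+\tfrac12E_x(g\cdot v)^2+O(|v|^3).$$

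By Taylor's theorem and Lemma 3, $E_\pi[f(b)-f(\bar b)]=-\frac12\operatorname{tr}(H\Sigma_t)+o(1/t)$. Therefore

$$t\,E_x\big[\log E_\pi\phi-\ell(\bar b,x)\big]\to-\frac{m-1}2+\frac12E[g^TH^{-1}g].\tag{6}$$

Here and in the limits below, $g$ and $q$ are evaluated at $b^*$.

*The algorithm.* Its wealth is multiplied by $\alpha(\bar b\circ x,y)$, where its next portfolio is

$$y=\bar b+\frac{E_\pi[d\,v]}{1+E_\pi d}.$$

The vector $t(y-\bar b)$ is bounded uniformly in $x$. By (3), so is $t[\log\alpha(\bar b\circ x,y)-\ell(\bar b,x)]$.

For almost every $x$, the function $\phi(\cdot,x)$ is smooth near $b^*$, and so $t(y-\bar b)\to H^{-1}g$. For such $x$ and large $t$, the unique minimizer $s$ at $b^*$ also attains both $\alpha(\bar b\circ x,y)$ and $\phi(\bar b,x)$. Their ratio is then $(s\cdot\bar b)/(s\cdot y)$. By bounded convergence,

$$t\,E_x\big[\log\alpha(\bar b\circ x,y)-\ell(\bar b,x)\big]\to-E[q^TH^{-1}g].\tag{7}$$

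Subtracting (6) from (7) gives

$$t\,E_x\log\gamma_{t+1}\to\frac{m-1}2-\rho.$$

The variables $\log\gamma_t$ are nonnegative and bounded, so their conditional variances are $O(1/t)$. Since $\sum_t1/(t\log^2t)$ converges, the martingale strong law gives

$$\sum_{t\le n}\log\gamma_t=\Big(\frac{m-1}2-\rho+o(1)\Big)\log n\quad\text{almost surely.}$$

Lemmas 1 and 3 now yield the formula.

Finally, $(m-1)/2-\rho=\frac12\operatorname{tr}(KH^{-1})$. The matrix $K$ is positive semidefinite and vanishes if $c=0$ or $m=2$. Otherwise it is nonzero, because the vector $z$ in its integrand has entries of both signs almost everywhere. □

### 3.1. Lognormal markets

The exponent can be evaluated when commission and volatility are small and comparable.

**Theorem 2.** *Let $m\ge3$.*

*(a) Let the stocks be independent with a common lognormal law whose logarithm has variance $\sigma^2$. Let $c=\theta\sigma\sqrt{2\pi(1-1/m)}$, with $0<\theta<\frac12$ fixed. The market is regular for small $\sigma$, and as $\sigma\to0$,*

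$$\rho\to\frac{m-1}2\cdot\frac{1-2\theta}{1-\theta m/(m-1)}.$$

*(b) Let $I$ be any nonempty open subinterval of $(-\infty,(m-1)/2)$. For every sufficiently small $c>0$, some regular market of $m$ independent lognormal stocks has $\rho\in I$.*

For the proof, fix a vector $\nu$, a number $\lambda>0$, and $Y\sim N(0,\Gamma)$ with $\Gamma$ positive definite. Let

$$r_j=\sigma Y_j+\sigma^2(\nu_j-\Gamma_{jj}/2),\qquad c=\sqrt{2\pi}\,\lambda\sigma.$$

Write $\langle u,v\rangle=u^T\Gamma v$, with norm $\|\cdot\|$, and let $n_j=(b-e_j)/\|b-e_j\|$. Define a function and two quadratic forms by

$$F(b)=\nu\cdot b-\tfrac12\|b\|^2-\lambda\sum_jb_j\|b-e_j\|,$$

$$J_0[v]=\|v\|^2+2\lambda\sum_jv_j\langle v,n_j\rangle,\qquad K_0[v]=\lambda\sum_jb_j\frac{\|v\|^2-\langle v,n_j\rangle^2}{\|b-e_j\|}.$$

Differentiation shows that $H_0=-\nabla^2F$ equals $J_0+K_0$.

**Lemma 4.** *Suppose $F$ has a unique maximizer, which is interior and at which $H_0$ is positive definite. Then the market is regular for small $\sigma$, and $\rho$ tends to the value of $\frac12\operatorname{tr}(J_0H_0^{-1})$ there.*

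*Proof:* Equation (2) says that $\phi=b\cdot x-c\sum_jb_j(\phi-x_j)_+$. Thus

$$\ell=\log(b\cdot x)-c\sigma\sum_jb_j((b-e_j)\cdot Y)_++O(\sigma^3e^{C|Y|}).$$

Expanding the logarithm and taking expectations gives $f/\sigma^2\to F$ uniformly on $\beta$.

Now let $b$ tend to an interior point as $\sigma\to0$, and let $\sum_jv_j=0$. Almost surely,

$$\frac{g\cdot v}\sigma\to v\cdot Y,\qquad\frac{q\cdot v}\sigma\to\sqrt{2\pi}\,\lambda\sum_jv_j\mathbf 1\{n_j\cdot Y>0\}.$$

Since $E[(v\cdot Y)\mathbf 1\{n_j\cdot Y>0\}]=\langle v,n_j\rangle/\sqrt{2\pi}$, we get $J/\sigma^2\to J_0$.

In the formula for $K$, change variables from $r$ to $Y$. The surface $r_j=\tau_j$ tends to the hyperplane $n_j\cdot Y=0$, the denominator tends to $1-b_j$, and $z\cdot v/\sigma\to v\cdot Y$. The measure $\sigma w\,dr_{-j}/(1-b_j)$ tends to the conditional law of $Y$ on that hyperplane, multiplied by the density $1/(\sqrt{2\pi}\|b-e_j\|)$ of $(b-e_j)\cdot Y$ at zero. Hence $K/\sigma^2\to K_0$. In both limits the integrands are dominated by $Ce^{C|Y|-\kappa|Y|^2}$.

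So the Hessian of $f/\sigma^2$ converges locally uniformly to that of $F$. For small $\sigma$, all maximizers of $f$ lie in a small ball about the maximizer of $F$, and $f$ is strongly concave there. The lemma follows. □

*Proof of Theorem 2:* (a) A common drift does not affect $\rho$, so take $\Gamma$ to be the identity and $\nu_j=\frac12$. Let $u$ be the uniform portfolio and $L=|e_j-u|=\sqrt{1-1/m}$, so that $\lambda=\theta L$. By Cauchy–Schwarz,

$$1-b_j=(e_j-b)\cdot(e_j-u)\le L|b-e_j|.$$

Hence $F(b)\le(\frac12-\theta)(1-|b|^2)$, with equality at $u$. So $u$ is the unique maximizer. There $J_0[v]=(1-2\theta)|v|^2$ and $K_0[v]=\theta\frac{m-2}{m-1}|v|^2$, and Lemma 4 applies.

(b) We use $m-1$ quiet stocks and one volatile stock. Fix $0<\lambda<\frac3{14}$, and let

$$\Gamma=\operatorname{diag}(a^2,\dots,a^2,1),\qquad\nu=(0,\dots,0,\lambda+\tfrac14).$$

Write $b=(p,y)$ with $y=b_m$. As $a\to0$, $F$ tends uniformly to

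$$F_0(y)=(\lambda+\tfrac14)y-\tfrac12y^2-2\lambda y(1-y).$$

This has $F_0''=4\lambda-1<0$ and peaks at $y=\frac14$. So for small $a$, all maximizers of $F$ lie in a thin slab about $y=\frac14$. On the slab $F$ is smooth in $(b,a^2)$. Using $\sum_{j<m}p_j|p-e_j|^2=(1-y)-(1+y)|p|^2$, we find

$$F=F_0(y)-\frac{a^2}2\Big(\frac{\lambda(1-y)}y+h(y)|p|^2\Big)+O(a^4),\qquad h(y)=1-\lambda\frac{1+y}y+\lambda\frac y{1-y},$$

and the expansion may be differentiated twice. Note that $h(\frac14)=1-\frac{14}3\lambda>0$.

Use as coordinates $y$ and the component $\omega$ of $p$ orthogonal to $(1,\dots,1)$. The diagonal blocks of $H_0$ are $1-4\lambda+O(a^2)$ and $a^2h(y)\,\mathrm{Id}+O(a^4)$, and the mixed entries are $O(a^2)$. So for small $a$, $H_0$ is positive definite on the slab. The maximizer is therefore unique. By symmetry it has $\omega=0$, so it is interior.

At this point the mixed entries of $H_0$ and $J_0$ vanish by symmetry. As $a\to0$, the diagonal blocks of $J_0$ are $1-4\lambda+o(1)$ and $a^2(1-2\lambda/y+o(1))\,\mathrm{Id}$, with $y\to\frac14$. Therefore

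$$\tfrac12\operatorname{tr}(J_0H_0^{-1})\to\frac12+\frac{m-2}2\cdot\frac{1-8\lambda}{1-\frac{14}3\lambda}.\tag{8}$$

As $\lambda$ runs over $(0,\frac3{14})$, this takes every value below $(m-1)/2$. Choose $\lambda$, then $a$, and apply Lemma 4. □

For $m=3$ and $\lambda=\frac15$, the limit (8) is $-4$. This is the example in the introduction. Its commission is about half the one-period volatility of the volatile stock. These statements are asymptotic, and we make no claim about how soon the gain appears.

## 4. Analysis in the best case

In a regular market the money gathers around one portfolio, and the savings fade. But commission can give $S_t$ two separate peaks, whose owners keep trading with each other. In this section the prior is uniform, and $C$ and $\kappa$ are absolute constants.

**Theorem 3.** *There is an absolute constant $\epsilon_0>0$ with the following property. For $m\ge3$, $0<c\le1$, $0<\epsilon\le\epsilon_0$ and all sufficiently large $n$,*

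$$\kappa\min\big(c,\,c^2\sqrt m\big)\le\frac1n\max\log\frac{W_n}{S_n^*}\le\frac C\epsilon\min\Big(c,\,c^2\sqrt{m\log(2/c)}\Big),$$

*where the maximum is over markets with all price relatives in $[\epsilon,1]$.*

Rescaling a price vector does not change the ratio, so the restriction only limits how far stocks move against each other in one period. We do not know whether the logarithm is needed.

*Proof:* By Lemma 1 and (4), it is enough to estimate $\sum_t\log\gamma_t$. Call $b$ a *leader* at time $t$ if $S_t(b)\ge e^{-\sqrt n}S_t^*$. By (4), the leaders have $\pi_t$-probability $1-o(1)$, uniformly in $t\le n$.

*Upper bound.* Lemma 1 gives $\log\gamma_t\le2c$. For the other bound we show that two leaders must have had similar returns. Let $v=b-b'$, let $\tilde b$ be the midpoint of $b$ and $b'$, and let $s$ attain $\phi(\tilde b,x)$. Since $\phi\le\phi_s$,

$$\ell(b,x)+\ell(b',x)-2\ell(\tilde b,x)\le\log\frac{1-U^2}{1-V^2},\qquad U=\frac{(s\circ x)\cdot v}{2(s\circ x)\cdot\tilde b},\quad V=\frac{s\cdot v}{2s\cdot\tilde b}.$$

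Here $|V|\le c/2$ and $4|U|\ge|x\cdot v|-c$, so the right side is at most $c^2-(x\cdot v)^2/32$. If $b$ and $b'$ are leaders at time $t$, summing over periods gives $\sum_{i\le t}(x^i\cdot v)^2\le32(c^2n+2\sqrt n)$. For large $n$, then,

$$v^TG_tv\le35c^2n,\qquad\text{where }G_t=c^2n\,\mathrm{Id}+\sum_{i\le t}x^i(x^i)^T$$

is an $m\times m$ matrix.

Let $\xi_t=(x^t)^TG_{t-1}^{-1}x^t$. Since $0\le b\cdot x-\phi\le c$, the returns in period $t$ of two leaders at time $t-1$ differ by at most $c+\sqrt{35c^2n\xi_t}$. By Lemma 1,

$$\log\gamma_t\le\frac c\epsilon\Big(c+\sqrt{35c^2n\xi_t}+o(1)\Big).$$

We finish with the determinant argument used for linear bandits (Dani, Hayes & Kakade, 2008). For large $n$ every $\xi_t\le1$, so

$$\sum_t\xi_t\le2\sum_t\log(1+\xi_t)=2\log\frac{\det G_n}{\det G_0}\le2m\log(1+c^{-2}).$$

Cauchy–Schwarz now gives the upper bound.

*Two peaks.* For the lower bound, start with three stocks. For $0<a\le\frac14$ let

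$$x^+(a)=\Big(1+a,\;1-\frac a{1+c},\;1\Big),$$

and let $x^-(a)$ be the same with the first two entries exchanged. If $u=a(b_1-b_2)\ge0$, the two returns are $1+u/(1+c-cb_1)$ and $1-u/(1+cb_1)$. Their product is

$$Q_a(b)=1+\frac{u\,(c(2b_1-1)-u)}{(1+c-cb_1)(1+cb_1)}.\tag{9}$$

The case $b_1<b_2$ is symmetric.

A *cycle* consists of $x^+(c/4)$, $x^-(c/4)$, $M$ copies of $(1,1,\epsilon_1)$, and one copy of $(\epsilon_1,\epsilon_1,1)$. Let $P(b)$ be the log return over a cycle and $P^*$ its maximum. We claim that, for suitable absolute constants $M,\epsilon_1,\delta>0$,

$$P(b)\ge P^*-\delta c^2\quad\Longrightarrow\quad b_3\ge\delta\ \text{ and }\ |b_1-b_2|\ge\delta.\tag{10}$$

The return over the last $M+1$ periods depends only on $b_3$. A portfolio with weight $y$ on stocks with relative 1, and the rest on stocks with relative 0, returns $y/(1+c-cy)\in[y^2,y]$. So the return over these periods lies between $(1-b_3)^{2M}b_3^2$ and $(1-b_3)^Mb_3+(M+1)\epsilon_1$. Its maximum is at least $1/(16M^2)$, as $b_3=1/M$ shows.

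Since $\frac12\le Q_{c/4}\le2$, for small $\epsilon_1$ and $\delta$ the hypothesis of (10) forces $(1-b_3)^Mb_3\ge1/(256M^2)$. With $M$ large, this gives $1/(256M^2)\le b_3\le\frac13$. If $b_1,b_2\le\frac12$, then (9) gives $Q_{c/4}(b)\le1$, whereas $Q_{c/4}(1-b_3,0,b_3)\ge1+c^2/288$. For small $\delta$ this contradicts the hypothesis. So $\max(b_1,b_2)>\frac12$, which gives $|b_1-b_2|>b_3$ and proves (10).

*The saving in one period.* Divide the $m$ stocks into $k$ groups. Each group has one stock of type 1, one of type 2, and at least one of type 3. Suppose $x^+(a)$ is applied, by type, to one group while all other stocks stay still. Suppose also that:

- $\pi$ is unchanged by exchanging types 1 and 2 in all groups at once, and by permuting the type 3 stocks of a group;
- within the moving group, every leader has weight at least $\delta/2$ on type 3, and its weights on types 1 and 2 differ by at least $\delta/2$.

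Then half of the leaders' mass has $\phi\ge1+a\delta/4$ and buys the group's type 3 stocks. The other half has $\phi\le1-a\delta/4$ and sells them. By symmetry these stocks share one value of $A_j$ and one value of $B_j$. Thus $\Lambda_t\ge\kappa a$, and

$$\log\gamma_t\ge\kappa ca.\tag{11}$$

In the markets below, the symmetry condition holds just before every $x^+$. We pad these markets to length $n$ with constant price vectors, and multiply all relatives by $\frac45$ to bring them into $[\epsilon_0,1]$.

With $k=1$, simply repeat the cycle. By (10), after $o(n)$ periods every cycle saves $\kappa c^2$. This proves the lower bound when $c$ is at least a small absolute constant $\eta$, chosen below.

*Many groups.* For $c<\eta$, let $k=\lfloor m/3\rfloor$ and $a=\eta\min(1,c\sqrt k)$. First run $kN$ cycles on all groups at once. Then let each group in turn move alone, through

1. $N$ periods in which all its relatives are $1+a$;
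2. $N$ pairs $x^+(a),x^-(a)$;
3. $N$ periods in which all its relatives are $1-a$.

We take $N=\lfloor n/((M+7)k)\rfloor$.

Consider the start of a pair in step 2. Let $b$ have weight $y$ on the moving group, and evaluate $P(b)$ at its total weights by type. Applying $\ell\le\sum_jb_j(x_j-1)$ to all periods after the cycles gives

$$\log S_t(b)\le kNP(b)+N(ay+ac).$$

A portfolio inside the moving group that attains $P^*$ has, by (9), log wealth at least $kNP^*+N(a-C(a^2+ac))$. So for large $n$ every leader satisfies

$$k(P^*-P(b))+a(1-y)\le C(a^2+ac).$$

Hence $P^*-P(b)\le2C\eta c^2$ and $1-y\le2C\eta$. Choose $\eta$ with $2C\eta\le\delta/2$. Then (10) shows that (11) applies to each of the $kN$ pairs. The total saving is at least $\kappa can$, as required. □

In Blum and Kalai's experiments, the algorithm did better when commission was lower. This is not a general law.

**Corollary 1.** *For $m\ge3$ and $0<c\le1$, there are arbitrarily long markets in which UNIVERSAL$_c$, after commission, beats every commission-free CRP by a factor exponential in the length. In these markets it also beats Cover's commission-free algorithm by such a factor.*

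*Proof:* Append $\lceil2n/\epsilon_0\rceil$ periods $(1,\frac12,\dots,\frac12)$ to the market just built. Then $\sum_t(x^t_j/x^t_1-1)\le0$ for every $j$. Since $\log u\le u-1$, no commission-free CRP beats stock 1. Holding stock 1 costs no commission, so by (4) the final value of $Z$ is within a polynomial factor of its wealth. The factors $\gamma_t$ already earned are kept. □

## 5. Analysis in the worst case

Kinks can narrow the peak of $S_n$ from width $n^{-1/2}$ to width $1/n$. One might hope that offsetting trades, which occur at those kinks, make up the loss. But $S_n$ does not depend on the order of the periods, while the savings do. The market can create the kinks while the money is elsewhere.

**Theorem 4.** *Let $m\ge3$ and $0<c\le1$. There is a constant $C$ such that, for every $n$ and every prior, some market has*

$$\frac{\text{wealth of UNIVERSAL}_c}{\text{wealth of best CRP}}\le\frac C{n^{m-1}}.$$

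*Proof:* Constants here depend only on $m$ and $c$, and we may assume that $n$ is large. If $e_1$ is repeated $n$ times, then $S_n^*=1$ and $W_n=Z_n$. So we may also assume that $Z_t\ge n^{-(m-1)}$ throughout that market.

We will build a sharp peak at a portfolio $p$ with $\frac1{2m}\le p_j\le\frac25$ for all $j$. Such portfolios fill a set of positive volume, since $m\ge3$. Let $\eta=1/(4m)$. For $k=2,\dots,m$, define price vectors $x^{k+}$ and $x^{k-}$ whose entries at stocks 1 and $k$ are, respectively,

$$\Big(1+\frac\eta{p_1},\;1-\frac\eta{(1+c)p_k}\Big)\quad\text{and}\quad\Big(1-\frac\eta{(1+c)p_1},\;1+\frac\eta{p_k}\Big),$$

and whose other entries are 1. All entries lie in $[\frac12,\frac32]$. Put $u_k=\eta(b_1/p_1-b_k/p_k)$.

If $(s_1,s_k)=(1,1+c)$ and $(s'_1,s'_k)=(1+c,1)$, then

$$\phi_s(b,x^{k+})=1+\frac{u_k}{s\cdot b},\qquad\phi_{s'}(b,x^{k-})=1-\frac{u_k}{s'\cdot b}.$$

When $u_k\ge0$, set the other entries of $s$ to $1+c$ and those of $s'$ to 1. Then $(s-s')\cdot p=c(1-2p_1)\ge c/5$. When $u_k<0$, do the reverse, and $(s'-s)\cdot p\ge c/5$. In both cases

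$$\ell(b,x^{k+})+\ell(b,x^{k-})\le-\frac c{20}|u_k|+C|b-p|^2,\tag{12}$$

and the left side is zero at $b=p$. Also $\sum_k|u_k|\ge\kappa|b-p|$.

To absorb the quadratic term we use the vectors $e_j$. We have $\ell(b,e_j)=\chi(b_j)$, where $\chi(y)=\log(y/(1+c-cy))$ has $\chi''<0$ on $(0,1)$. Let $w_j=1/\chi'(p_j)$, which lies in $[\eta,p_j]$. With these weights the linear terms cancel, and

$$\sum_jw_j(\chi(b_j)-\chi(p_j))\le-\kappa|b-p|^2.\tag{13}$$

Let $M$ be a large constant and $N=\lfloor n/(M+3m)\rfloor$. The market consists of

1. $\lceil MNw_1\rceil$ copies of $e_1$;
2. $N$ copies of each $x^{k\pm}$;
3. $\lceil MNw_j\rceil$ copies of each $e_j$ with $j\ge2$, followed by constant vectors up to length $n$.

By (12) and (13), $S_n(b)\le Ce^{-\kappa N|b-p|}S_n(p)$. For every $b$, the average of $e^{-\kappa N|b-p|}$ over the allowed $p$ is $O(N^{-(m-1)})$. So whatever the prior, some $p$ gives $Z_n\le Cn^{-(m-1)}S_n^*$.

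It remains to bound the savings, which can occur only in step 2. Every portfolio with $b_1\ge1-\eta$ has all $u_k>0$. Under $x^{k+}$ it sells only stock 1 and does not buy it, and under $x^{k-}$ the reverse holds. These portfolios never offset each other. Hence, throughout step 2,

$$\Lambda_t\le2\pi_{t-1}(b_1<1-\eta)\le2n^{m-1}(1-\eta)^{\eta MN}3^{2mN}.$$

For large $M$ this is exponentially small in $n$. So $\prod_t\gamma_t$ is bounded, and Lemma 1 completes the proof. □

Together with (1), this shows that for fixed $m\ge3$ and $c>0$, the uniform prior has the best worst-case ratio of any prior, up to a constant factor.
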